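# Online k-Means Can Remember Forever with a Single Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Two simple learners are known to treat old training data in opposite ways. Mean estimation on Gaussian data forgets an injected example, while $k$-means can remember it forever, because the example can decide which local optimum is reached. We ask whether $k$-means forgets an example that does *not* change the optimum. For standard online $k$-means, the answer depends on one number, the local convergence rate $\lambda$ of Lloyd's algorithm. If $\lambda\le 1/2$, the optimum is all that is remembered. If $1/2<\lambda<1$, an example injected at step $t$ can be detected with advantage of order $t^{-1/2}$, however long training continues. We give matching upper and lower bounds on the forgetting curve in both regimes. We then prove that $\lambda\ge 2/\pi$ at every optimal clustering of every Gaussian, in any dimension and for any $k\ge2$.

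## 1 Introduction

An example seen early in training may become harder to attack as fresh data arrives. Jagielski et al. [1] call this *forgetting* and study it in two simple models. In mean estimation on Gaussian data, sampling noise eventually hides an injected example. In $k$-means, a constructed outlier can select a different local optimum and stay detectable forever. This suggests that randomness erases everything except the choice of optimum.

In this paper, we test that suggestion on online $k$-means, which contains mean estimation as the case $k=1$. Each center is the plain average of the points assigned to it, so after $n$ steps any one example has weight of order $1/n$. However, an example also moves the cluster boundaries. This changes the assignment of later examples, which move the boundaries again. The question is whether this feedback outgrows the sampling noise.

We show that it does so exactly when Lloyd's algorithm contracts by a factor worse than $1/2$. We also show that optimal clusterings of Gaussians are always on this side of the threshold. The simplest case is $2$-means on $\mathcal N(0,1)$. It converges almost surely to the same two centers whatever is injected, yet it never forgets. On an equal mixture of $\mathcal N(-\mu,1)$ and $\mathcal N(\mu,1)$, forgetting begins at a sharp threshold $\mu_*\approx1.23$. All proofs are in the appendices.

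## 2 Background and Related Work

### 2.1 Online k-Means

The algorithm of MacQueen [2] keeps distinct centers $\theta_1,\dots,\theta_k\in\mathbb R^d$ and positive integer counts $N_1,\dots,N_k$. Given an example $x$, it finds the nearest center $i$ and updates
$$N_i\leftarrow N_i+1,\qquad \theta_i\leftarrow\theta_i+(x-\theta_i)/N_i .$$
This is SGD on the cost $\mathbb E\min_i|X-\theta_i|^2$ with per-center learning rates [3, 5]. Mini-batch $k$-means uses the same rates [4].

Time is the total count $n=\sum_iN_i$. We write $\theta(n)$ for the centers and $Z_n=(\theta(n),N(n))$ for the full state. Throughout, $k\ge2$, and examples are i.i.d. from a positive $C^1$ density with $f(x)+|\nabla f(x)|\le Ce^{-|x|/C}$. This covers finite mixtures of nondegenerate Gaussians.

### 2.2 Related Work on Forgetting

Feldman et al. [6] prove forgetting for convex optimization with added noise. Theorem 1 of [1] uses sampling noise instead, and implies advantage $O(j^{-1/2})$ after $j$ further steps of mean estimation. Recent attacks observe a sequence of models around an insertion [7], or watch Lloyd's algorithm retrain after deletions [8]. Our adversary sees only one model after the injection, arbitrarily late.

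The closest mathematical precedent is Freedman's analysis of Friedman's urn [9]. Its tail $\sigma$-field changes from trivial to nontrivial when a reinforcement parameter passes $1/2$. The same threshold separates Gaussian limits from slower, almost sure limits in stochastic approximation; see Zhang [10]. The number $1/2$ is therefore classical. These results do not give a forgetting curve for $k$-means, however. Convergence in distribution does not bound total variation, and the existence of a random limit does not quantify the effect of one example.

Our upper bound uses coupling by change of measure, in the spirit of [6, 11], adapted to discontinuous updates and integer counts. The Hessian of the $k$-means cost is due to Pollard [12]. The first step of our Gaussian argument is a form of the principal subspace theorem of Tarpey, Li and Flury [13]. To our knowledge, the forgetting curve and the universal bound $2/\pi$ are new.

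## 3 Forgetting in k-Means

### 3.1 Defining Forgetting

We use the INJECT experiment of [1]. As in their theorem, the adversary knows the model just before the injection and does not see the later examples.

**Definition 3.1.** From the checkpoint $Z_{t-r}$ of an ordinary run, train on $r$ copies of either $v$ or $v'$, and then on fresh examples until time $n$. The *advantage* $\mathrm{Adv}_r(t,n)$ is the total variation distance between the two laws of $\theta(n)$, given the checkpoint.

The best attack has accuracy $(1+\mathrm{Adv}_r(t,n))/2$. The injection is *forgotten* if the advantage tends to zero as $n\to\infty$.

### 3.2 Measuring Feedback

A *fixed point* is a tuple $c$ of distinct centers, each equal to the mean of its Voronoi cell $V_i$. Let $p_i$ be the mass of $V_i$, and let $F_{ij}$ be the face between $V_i$ and $V_j$. For $u=(u_1,\dots,u_k)\in\mathbb R^{kd}$, define symmetric matrices by
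$$u^\top Mu=\sum_ip_i|u_i|^2,\qquad u^\top Bu=\sum_{i<j}\int_{F_{ij}}\frac{\big(u_i\cdot(x-c_i)-u_j\cdot(x-c_j)\big)^2}{|c_i-c_j|}\,f(x)\,d\sigma(x).$$
The *Lloyd rate* of $c$ is
$$\lambda=\max_{u\ne0}\frac{u^\top Bu}{u^\top Mu}>0 .$$
Lloyd's map, which sends each center to the mean of its cell, has Jacobian $M^{-1}B$ at $c$. The cost has Hessian $2(M-B)$. Thus $\lambda<1$ means that $c$ is a nondegenerate local minimum.

Fix a maximizer $u$, and let $h(x)=u_i\cdot(x-c_i)$ on $V_i$. We call a pair $v,v'$ *visible* if both points lie in cell interiors and $h(v)\ne h(v')$. Visible pairs have positive probability. If no $u_i$ vanishes, almost every pair is visible.

## 4 Understanding Forgetting in k-Means

### 4.1 The Lloyd Rate Determines the Forgetting Curve

Define
$$A=A_{t,n}=\sum_{s=t}^{n-1}(t/s)^{2\lambda}.$$
Intuitively, feedback multiplies the weight of the example at step $s$ by $(n/s)^\lambda$. So $A$ is the effective number of later examples that hide the injection.

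**Theorem 1.** *Let $c$ be a fixed point with $\lambda<1$, let $v,v'$ be visible, and let $q>0$. There is a constant $C$ such that, almost surely on the event that the ordinary run converges to $c$,*
$$\frac{r}{C\sqrt A}-t^{-q}\ \le\ \mathrm{Adv}_r(t,n)\ \le\ \frac{Cr}{\sqrt A}+t^{-q}$$
*for all large $t$, all $n\ge2t$ and all $1\le r\le\sqrt t$. Each injected run converges to $c$ with probability at least $1-t^{-q}$. The upper bound holds even if the counts are released.*

For a single example, up to the additive $t^{-q}$, there are three regimes.

| Lloyd rate | Order of the advantage |
|---|---|
| $\lambda<1/2$ | $n^{-1/2}(n/t)^{\lambda}$ |
| $\lambda=1/2$ | $(t\log(n/t))^{-1/2}$ |
| $1/2<\lambda<1$ | $t^{-1/2}$ |

In the last regime, all training after step $2t$ improves privacy by only a constant factor. A change of optimum cannot explain this, since it has probability $O(t^{-q})$ for every $q$.

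### 4.2 Weak Feedback Leaves Only the Optimum

At or below the threshold, the mechanism found in [1] is the only source of permanent leakage.

**Theorem 2.** *Start two runs from any two states with the same total count. Suppose each converges almost surely to a possibly random fixed point with $\lambda\le1/2$. Then*
$$\lim_{n\to\infty}\mathrm{TV}(Z_n,Z'_n)=\lim_{n\to\infty}\mathrm{TV}(\theta(n),\theta'(n))=\mathrm{TV}(\theta(\infty),\theta'(\infty)).$$

### 4.3 Strong Feedback Prevents Forgetting

Above the threshold, duplicates forming a vanishing fraction of the data give nearly perfect attacks.

**Theorem 3.** *Almost surely, if the ordinary run converges to a fixed point $c$ with $\lambda>1/2$, the following hold.*

*(a) For every visible pair there is $C$ such that, for all $R\ge1$ and $r=\lceil R\sqrt t\rceil$,*
$$\liminf_{t\to\infty}\ \inf_{n\ge t}\ \mathrm{Adv}_r(t,n)\ge1-C/R^2 .$$

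*(b) Suppose $\lambda<\nu<1$, and inject $r=\lceil t^\nu\rceil$ copies of a point $v$ in a cell interior with $h(v)\ne0$. Then $\sum_ip_i\,u_i\cdot(\theta_i(n)-c_i)$ has the sign of $h(v)$ with probability tending to one as $t\to\infty$, uniformly in $n\ge t$.*

Part (a) allows degenerate optima, such as those of isotropic Gaussians. The attack in part (b) does not use the checkpoint.

### 4.4 Gaussian Data Has Strong Feedback

We now return to the data distribution on which [1] proves forgetting.

**Theorem 4.** *Let the data be any nondegenerate Gaussian on $\mathbb R^d$, and let $k\ge2$.*

*(a) Every fixed point whose cost is at most the optimal $2$-means cost has $\lambda>1/2$.*

*(b) Every global optimum has $\lambda\ge2/\pi$. Equality holds for $d=1$, $k=2$.*

The proof needs no description of the optimal clusterings. If the centers spread mostly along one axis, translating them is a slow mode of Lloyd's algorithm. If they spread comparably along two axes, rotating them is a slow mode.

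By Theorem 3, every run on Gaussian data that converges to a fixed point at least as good as the best $2$-clustering fails to forget.

### 4.5 Separating the Clusters Leads to Forgetting

The following example has no convergence hypothesis. Write $\phi$ and $\Phi$ for the standard normal density and distribution function.

**Corollary 5.** *Run $2$-means on $\frac12\mathcal N(-\mu,1)+\frac12\mathcal N(\mu,1)$, with $\mu\ge0$ and $\theta_1<\theta_2$. From every state, the centers converge almost surely to $(-\mathbb E|X|,\mathbb E|X|)$, where*
$$\lambda(\mu)=2\phi(\mu)\big(2\phi(\mu)+\mu(2\Phi(\mu)-1)\big).$$
*Let $\mu_*\approx1.23$ be the unique solution of $\lambda(\mu)=1/2$. If $\mu\ge\mu_*$, every injection is forgotten. If $\mu<\mu_*$, then for almost every pair $v,v'$, almost surely, $\mathrm{Adv}_1(t,n)\asymp t^{-1/2}$ for all large $t$ and all $n\ge2t$.*

The mixture is bimodal once $\mu>1$. Having one mode for each center is therefore not enough to ensure forgetting.

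## 5 Conclusion

Online $k$-means can store an example in the way it approaches its optimum, even when the optimum itself reveals nothing. Fresh data, vanishing weights and convergence to a unique solution do not together imply forgetting.

**Protecting the first examples.** Jagielski et al. suggest concentrating defenses on recent examples. For online $k$-means, Theorem 1 shows that the exposure is greater for early examples. The Lloyd rate identifies when that exposure is permanent.

**Other learners.** Online EM and self-training also use earlier examples to label later ones. It would be interesting to find their thresholds.

**Limitations.** Theorems 1–3 concern convergent runs with the standard $1/N_i$ rates, and their constants depend on the distribution and dimension. The single-example lower bound uses a checkpoint. Theorem 4 does not cover fixed points worse than the best $2$-clustering.

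## A Local Dynamics

Fix a fixed point $c$. Constants may depend on $f,c,v,v'$ and on fixed exponents, and $t$ is large.

Encode the state at time $s$ as $U_s=(U^S,U^N)$, where
$$U^S_i=N_i(\theta_i-c_i),\qquad U^N_i=N_i-sp_i .$$
We work in the vector space where $\sum_iU_i^N=0$. With $y=U_s/s$, the centers are $\theta_i=c_i+y_i^S/(p_i+y^N_i)$.

An example $x$ assigned to center $i$ adds to $U_s$ a vector $\xi_\theta(x)$. Its $S$-part is $x-c_i$ in slot $i$, and its $N$-part is $e_i-p$. Let $m(y)=\mathbb E\,\xi_\theta(X)$, so that $m(0)=0$. All moments of $\xi_\theta(X)$ are bounded uniformly in $\theta$. By the martingale strong law, $\theta(s)\to c$ almost surely implies $U_s/s\to0$.

**Lemma 1.** *There is $\delta_0>0$ such that the following hold for $\|y\|,\|y'\|\le2\delta_0$.*

*(a) The map $m$ is $C^1$ and $\|Dm(y)-H\|\le C\|y\|^{1/2}$. Here $Hy$ depends only on $y^S$, and $(Hy)^S=BM^{-1}y^S$.*

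*(b) $\mathbb E\big[(1+|X|)^2;\ X\text{ is assigned differently under }y\text{ and }y'\big]\le C\|y-y'\|$.*

*Proof.* Cell $i$ is cut out by the affine inequalities $a_{ij}(x)=\frac12(|x-\theta_j|^2-|x-\theta_i|^2)\ge0$. Let $g=f$ or $g=(x-c_i)f$. Differentiating an integral over a moving polyhedron in direction $w$ gives
$$\partial_w\int_{V_i(\theta)}g=\sum_{j\ne i}\int_{F_{ij}(\theta)}g(x)\,\frac{w_i\cdot(x-\theta_i)-w_j\cdot(x-\theta_j)}{|\theta_i-\theta_j|}\,d\sigma .$$
The derivative of $y\mapsto\theta$ at zero is $y\mapsto M^{-1}y^S$. This identifies $H$.

For the Hölder bound, let $\delta=|\theta-c|$. Identify each bisector of $c$ with the corresponding bisector of $\theta$ by an isometry that moves $x$ by $O(\delta(1+|x|))$. Points outside radius $L=C\log(1/\delta)$ contribute $O(\delta)$. Inside, the integrands differ by $\delta L^{O(1)}$.

The two faces differ only where some $a_{il}$, $l\ne i,j$, is $O(\delta L)$. Distinct centers have distinct bisectors with $c_i$, so $a_{il}$ does not vanish identically on the bisector of $c_i,c_j$. This region therefore has area $O(\delta L^d)$. The total change is $\delta L^{O(1)}=O(\delta^{1/2})$. The same argument gives continuity of the derivative at nearby $\theta$.

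For (b), a differently assigned $x$ lies within $C\|y-y'\|(1+|x|)$ of a bisector. Sum over unit shells, using the exponential tail of $f$. ∎

The matrix $H$ is block triangular, with diagonal blocks $BM^{-1}$ and $0$. Its spectrum lies in $[0,\lambda]$, and the eigenvalue $\lambda$ is semisimple. Let $\Pi$ be the spectral projection for $\lambda$. We choose the inner product so that $\Pi$ is orthogonal and $\langle y,Hy\rangle\le\lambda_*\|y\|^2$ on $\ker\Pi$, for some $\lambda_*<\lambda$. Then $\langle y,Hy\rangle\le\lambda\|y\|^2$ for all $y$.

Put $\ell(y)=\sum_iu_i\cdot y_i^S$. Since $Bu=\lambda Mu$, we have $\ell H=\lambda\ell$ and $\ell\Pi=\ell$. Also $\ell(\xi_c(x))=h(x)$.

When $\lambda<1$, fix $\max(\lambda,\frac12)<\alpha<\beta<1$ and put $\gamma=(1-\beta)/2$. A state at time $t$ is *settled* if $\|U_t\|\le t^\alpha$. The *tube* is the region $\|U_s\|\le s^\beta$.

**Lemma 2.** *Let $\lambda<1$. A run that is settled at time $t$ ever leaves the tube with probability $O(t^{-q})$, for every $q$. Almost surely on $\{\theta(s)\to c\}$, we have $\|U_s\|=o(s^\alpha)$.*

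*Proof.* Take $\lambda<\lambda'<\alpha$, and $\delta>0$ such that $\langle y,m(y)\rangle\le\lambda'\|y\|^2$ for $\|y\|\le\delta$. Write $\mathbb E_s$ for expectation given the past. For even $j\ge2$, Taylor's and Young's inequalities give, while $\|U_s\|\le\delta s$,
$$\mathbb E_s\|U_{s+1}\|^j\le\Big(1+\frac{j\lambda'}s\Big)\|U_s\|^j+C(1+\|U_s\|^{j-2})\le\Big(1+\frac1s\Big)^{j\alpha}\|U_s\|^j+Cs^{j/2-1}.$$
So $s^{-j\alpha}\|U_s\|^j+C\sum_{i\ge s}i^{j/2-1-j\alpha}$, stopped on leaving this region, is a nonnegative supermartingale. The maximal inequality bounds the probability of leaving the tube by $Ct^{-j(\beta-\alpha)}$.

For the second claim, use a slightly smaller $\alpha$ and start the supermartingale at each deterministic time. Each of these processes is almost surely bounded. On the convergence event, one of them is never stopped. ∎

## B Steering One Run Toward Another

For two runs, put $D_s=U_s-U_s'$. Shrinking $\delta_0$, choose $\varrho>0$ so that the ball of radius $2\varrho$ about $c_i$ lies inside cell $i$ whenever $\|y\|\le2\delta_0$.

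A *move* $(i,j,w)$, with $|w|\le\varrho$, draws $W$ uniformly from the ball of radius $\varrho$ about zero. It feeds $c_i+W$ to the first run and $c_j+w+W$ to the second.

A *steering* chooses, from the joint past, a move and a probability $\varepsilon_s\le\varepsilon_0$. With that probability it makes the move. Otherwise both runs receive the same example, with density $(f-\varepsilon_sg)/(1-\varepsilon_s)$, where $g$ is the density of $c_i+W$. This is a density if $\varepsilon_0$ is small.

The first run then sees ordinary i.i.d. data. The second sees conditional density $f+\varepsilon_s(g'-g)$, where $g'$ is the density of $c_j+w+W$. Its $\chi^2$-divergence from $f$ is at most $C\varepsilon_s^2$. By convexity and the chain rule,
$$\mathrm{KL}:=\mathrm{KL}(\text{steered second run}\,\|\,\text{ordinary second run})\le C\sum_s\mathbb E\,\varepsilon_s^2.\tag{1}$$

**Lemma 3.** *Let $\lambda<1$. Start two runs from settled states at time $t$, and let $\tau$ be the first time either leaves the tube. For deterministic $0\le\kappa_s\le2/s$, put*
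$$a_s=\prod_{j=t}^{s-1}(1+\lambda/j-\kappa_j),\qquad Y_s=D_{s\wedge\tau}/a_{s\wedge\tau}.$$

*(a) There is a steering with $\varepsilon_s\le C\kappa_s\|D_s\|1_{s<\tau}$ and*
$$(\mathbb E\|Y_n\|^2)^{1/2}\le C\Big(\|D_t\|+\sum_{s=t}^{n-1}\frac1{sa_s}\Big).$$

*(b) Let $\kappa=0$. If instead the runs are independent, or $U'$ is replaced by zero, then $\mathbb E\|Y_n\|^2\le C(\|D_t\|^2+A)$.*

*(c) Let $\kappa=0$. In each of these cases, $\ell(Y_n)-\ell(D_t)$ is a centered martingale of variance $O(A)$, plus a term of $L^1$ norm at most $Ct^{-\gamma}\max_{s\le n}\mathbb E\|Y_s\|$.*

*Proof.* Before $\tau$, Lemma 1(a) gives
$$m(U_s/s)-m(U'_s/s)=HD_s/s+O(s^{-1-\gamma}\|D_s\|).\tag{2}$$

On average, the move $(i,j,w)$ adds $-w$ to $D_j^S$ and $e_i-e_j$ to $D^N$. These mean effects include a spanning set together with its negatives. Hence there is $c_0>0$ such that some move always has a mean effect whose inner product with $D_s$ is at most $-c_0\|D_s\|$. Use that move with $\varepsilon_s=\kappa_s\|D_s\|/c_0$, which is at most $\varepsilon_0$ in the tube.

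Lemma 1(b) gives $\mathbb E_s\|D_{s+1}-D_s\|^2\le C\|D_s\|/s$. Therefore
$$\mathbb E_s\|D_{s+1}\|^2\le(1+2\lambda/s-2\kappa_s+Cs^{-1-\gamma})\|D_s\|^2+C\|D_s\|/s .$$
For $y_s=(\mathbb E\|Y_s\|^2)^{1/2}$, this implies $y_{s+1}\le(1+Cs^{-1-\gamma})y_s+C/(sa_s)$. Iterating proves (a).

For (b), the last term in the display becomes $C$, and $\sum_s a_s^{-2}\asymp A$.

For (c), apply $\ell$ to (2). The conditional drift of $\ell(Y_s)$ is $O(s^{-1-\gamma}\|Y_s\|)$, and its conditional variance is $O(a_s^{-2})$. ∎

The next lemma makes the runs exactly equal, counts included. It holds for every $\lambda$.

**Lemma 4.** *For two states at time $t$, there is a steering on $[t,2t]$ with $\mathrm{KL}\le C(1+\|D_t\|)^2/t$ and*
$$\mathbb P(Z_{2t}\ne Z'_{2t})\le C(1+\|D_t\|)^2/t^2+\mathbb P\big(\|U_s\|>\delta_0s\text{ for some }s\in[t,2t]\big).$$

*Proof.* Use the integer potential
$$\Psi(D)=\sum_i\lceil|D_i^S|/\varrho\rceil+2\sum_i|D^N_i| .$$
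It satisfies $\|D\|/C\le\Psi(D)\le C(1+\|D\|)$. If $D\ne0$, some move surely lowers $\Psi$ by at least one:

- If $D^N\ne0$, take $(i,j,0)$ with $D^N_i<0<D^N_j$. The second term falls by $4$, and the first rises by at most $2$.
- Otherwise, take $(i,i,w)$ with $D_i^S\ne0$ and $w=D^S_i\min(1,\varrho/|D_i^S|)$.

Make this move with probability $\varepsilon_s=2\Psi_s/(2t-s)$. Stop steering at the first time $\zeta$ at which $D_s=0$, or $\varepsilon_s>\varepsilon_0$, or $\|U_s\|>\delta_0s$. From then on, give both runs the same examples.

Take $\varepsilon_0\le1/2$ small. Before $\zeta$, we then have $2t-s\ge4$ and $\|U'_s\|\le2\delta_0s$. In particular $\zeta<2t$.

Without a move, $\Psi$ changes only if the assignments differ, and then by at most $C(1+|X|)$. By Lemma 1(b),
$$\mathbb E_s\Psi_{s+1}^2\le\Psi_s^2+\frac Cs\Psi_s^2-\varepsilon_s\Psi_s=\Big(1+\frac Cs-\frac2{2t-s}\Big)\Psi_s^2 .$$
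Since $1-2/j\le(1-1/j)^2$, this gives $\mathbb E_s\varepsilon_{s+1}^2\le(1+C/s)\varepsilon_s^2$. Thus $\mathbb E\,\varepsilon_{s\wedge\zeta}^2\le C(1+\|D_t\|)^2/t^2$. Markov's inequality bounds $\mathbb P(\varepsilon_\zeta>\varepsilon_0)$, and (1) bounds the divergence. ∎

**Lemma 5.** *Let $\lambda<1$. For any two settled states at time $t$, any $n\ge2t$ and any $q$,*
$$\mathrm{TV}(Z_n,Z'_n)\le C(1+\|D_t\|)/\sqrt A+O(t^{-q}).$$

*Proof.* Put $x=(1+\|D_t\|)/\sqrt A$. We may assume $x\le1$. The left side is nonincreasing in $n$. Changing $A$ by a constant factor, we may therefore assume $n=2n_1$, with $n_1=t$ if $\lambda>1/2$.

Use Lemma 3(a) until time $n_1$. If $\lambda\ne1/2$, take $\kappa=0$, so that $a_s\asymp(s/t)^\lambda$. If $\lambda=1/2$, take $\kappa_s=1/(s\log(n/s))$, so that
$$a_s\asymp\Big(\frac st\Big)^{1/2}\frac{\log(n/s)}{\log(n/t)} .$$
In both cases $\sum_s1/(sa_s)\le C$. In the second case, this follows from $\log(n/t)/\log(n/s)\le1+\log_2(s/t)$. Hence $\mathbb E\|Y_s\|^2\le C(1+\|D_t\|)^2$.

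This stage contributes to (1) only when $\lambda=1/2$, and then at most
$$C(1+\|D_t\|)^2\sum_s\kappa_s^2a_s^2\le\frac{C(1+\|D_t\|)^2}{t\log(n/t)}\le Cx^2 .$$

On $\{\tau>n_1\}$, apply Lemma 4 from time $n_1$. In every regime $(1+a_{n_1}^2)/n\le C/A$, so the total divergence is at most $Cx^2$. By Pinsker's inequality, the steered run is within $Cx$ in total variation of an ordinary run. Lemma 2 then shows that either run leaves the tube with probability at most $Cx+O(t^{-q})$.

So the runs fail to meet with probability at most $Cx+O(t^{-q})$. Adding the Pinsker bound completes the proof. ∎

## C Proofs of Theorems 1–3

If $U_{t-r}=o(t)$ and $r=o(t)$, every injected copy of an interior point $v$ is assigned to the same center. Thus $U_t=U_{t-r}+r\xi_c(v)$. For a visible pair, $D_t=rd_0$, where $d_0=\xi_c(v)-\xi_c(v')$ and $\ell(d_0)\ne0$.

### C.1 The Forgetting Curve

*Proof of Theorem 1.* Both injected states are settled, by Lemma 2. Lemmas 2 and 5 give the convergence claim and the upper bound.

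For the lower bound, assume $\ell(d_0)>0$. Give both runs the same examples, which is Lemma 3(a) with $\kappa=0$. Let $G=\{\tau>n\}$, and consider the statistic
$$T=\frac n{a_n}\sum_ip_i\,u_i\cdot(\theta_i(n)-c_i).$$
In the tube, $a_nT$ has gradient $\ell+O(n^{\beta-1})$ as a function of $U_n$. So on $G$ we have $T-T'=\ell(Y_n)+O(n^{\beta-1}\|Y_n\|)$. Lemma 3(a, c), Lemma 2 and Cauchy–Schwarz give, uniformly in $n$ and $r$,
$$\mathbb E[(T-T')1_G]=(1+o(1))\,r\ell(d_0),\qquad\mathbb E[(T-T')^21_G]\le Cr^2.\tag{3}$$

Next apply Lemma 3(b) to the first run and an independent copy of it. The copy stays in the tube with probability at least $1/2$. Fixing a suitable outcome of the copy gives a number $x_0$ with $\mathbb E[(T-x_0)^21_G]\le CA$. The same bound holds for $T'$, by (3) and $r^2\le t\le4A$.

Let $g$ clip its argument to $[x_0-L\sqrt A,\,x_0+L\sqrt A]$. The probability that $G$ holds and either statistic is clipped is at most $C/L^2$. On that event, $g(T)-g(T')$ differs from $T-T'$ by at most $|T-T'|$. By (3) and Cauchy–Schwarz,
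$$\mathbb E[(g(T)-g(T'))1_G]\ge(1+o(1))\,r\ell(d_0)-Cr/L\ge r\ell(d_0)/2$$
for a large constant $L$. The function $g(T)$ depends only on the released centers and has oscillation at most $2L\sqrt A$. Hence
$$\mathrm{Adv}_r(t,n)\ge\frac{r\ell(d_0)}{4L\sqrt A}-\mathbb P(G^c).\qquad∎$$

### C.2 Weak Feedback

*Proof of Theorem 2.* Total variation is lower semicontinuous under weak convergence. So
$$\liminf_n\mathrm{TV}(\theta(n),\theta'(n))\ge\mathrm{TV}(\theta(\infty),\theta'(\infty)).$$

For the reverse bound, let $\Delta(z,z')$ be the limiting total variation between runs started from states $z,z'$. Couple the two entire paths so that their limits agree with maximal probability. The Markov property and convexity give $\lim_n\mathrm{TV}(Z_n,Z'_n)\le\mathbb E\,\Delta(Z_t,Z'_t)$ for every $t$.

The possible limits are nondegenerate minima, so there are countably many. When the limits agree, Lemma 2 shows that both states are eventually settled at the common limit. Since $\lambda\le1/2$, we have $A_{t,n}\to\infty$ as $n\to\infty$. Lemma 5 therefore gives $\Delta(Z_t,Z_t')\to0$ on this event. Bounded convergence finishes the proof. ∎

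### C.3 Strong Feedback

*Proof of Theorem 3(a).* We use two almost sure properties of the ordinary run.

- If $(\theta(s),N(s)/s)$ eventually stays in a rational open box, then the conditional probability at time $t$ of never again leaving that box tends to one. This follows from Lévy's zero–one law.
- For every $R$, the sum of $1+|X_s|$ over the $\lceil R\sqrt t\rceil$ steps before $t$ is $O(R\sqrt t)$. This follows from eighth moments and Borel–Cantelli.

Fix a path with these properties that converges to $c$. Fix $R$ and a small $\delta\le\delta_0$.

**Step 1: each injected run satisfies $\|U_s\|\le\delta s$ for all $s\ge t$, with probability $1-o(1)$.**

Let $\mathcal M_s$ be the martingale part of $U_s-U_t$, so that $\mathbb E\|\mathcal M_s\|^2\le Cs$. On $[t,2t]$, the claim follows from $U_t=o(t)$, the bound $\|m(y)\|\le C\|y\|$, and the inequalities of Doob and Gronwall.

For later times, use Lemma 4 to steer a run started from the uninjected state $Z_t$ toward the injected run. The two states differ by $O(R\sqrt t)$. So the runs meet by time $2t$ with probability $1-o(1)$, and $\mathrm{KL}=O(R^2)$.

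Let $E$ be the event that $\|U_s\|>\delta s$ for some $s\ge2t$. For an ordinary run from $Z_t$, its probability $\pi_t$ tends to zero, by the first property. By data processing, its probability for the steered run is at most $(\mathrm{KL}+\log2)/\log(1/\pi_t)\to0$. This proves Step 1.

**Step 2: typical paths from the two injected states never have the same centers.**

Fix $\max(\lambda_*,\frac12)<b<\lambda$, and put
$$w_s=\sqrt t\prod_{j=t}^{s-1}(1+b/j)\asymp\sqrt t\,(s/t)^b .$$
Call a path *typical* if $\|U_s\|\le\delta s$ and $\|\mathcal M_s\|\le Lw_s$ for all $s\ge t$. By Step 1 and Doob's inequality on dyadic intervals, this has probability at least $1-C/L^2-o(1)$.

Take any typical path from each injected state, and let $\tilde D_s=D_s-\mathcal M_s+\mathcal M_s'$. By Lemma 1(a),
$$\tilde D_{s+1}=(I+H/s)\tilde D_s+\eta_s/s,\qquad\|\eta_s\|\le C\sqrt\delta\,\|\tilde D_s\|+CLw_s .$$
Put $x_s=\|\Pi\tilde D_s\|$ and $y_s=\|(I-\Pi)\tilde D_s\|$. Let $\omega=\|\Pi d_0\|/(2\|d_0\|)$, which is positive because $\ell(d_0)\ne0$. For a large constant $K$, set $L=R\|\Pi d_0\|/(2K)$. We claim that
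$$x_s\ge\omega y_s+KLw_s\quad\text{for all }s\ge t.\tag{4}$$

This holds at $s=t$. If it holds at $s$, then $\|\eta_s\|\le C(\sqrt\delta+1/K)x_s\le(\lambda-b)x_s/2$, for $\delta$ small and $K$ large, both independent of $R$. Moreover,
$$x_{s+1}\ge(1+\lambda/s)x_s-\|\eta_s\|/s,\qquad y_{s+1}\le(1+b/s)y_s+\|\eta_s\|/s .$$
Therefore $x_{s+1}-\omega y_{s+1}\ge(1+b/s)(x_s-\omega y_s)$, which proves (4).

For $K\ge4$, (4) gives $\|\Pi D_s\|\ge x_s/2>0$ and $\|D_s\|\le Cx_s$. Now suppose $\theta(s)=\theta'(s)$. Then $D_i^S=(\theta_i-c_i)D_i^N$, so $\|D_s^S\|\le C\delta\|D_s\|$. Since $\lambda\Pi D_s=\Pi HD_s$ depends only on $D_s^S$, we get $\|\Pi D_s\|\le C\delta x_s$. This is a contradiction for small $\delta$.

Thus, under every coupling and for every $n$, the centers differ whenever both paths are typical. The advantage is at least $1-C/R^2-o(1)$. ∎

*Proof of Theorem 3(b).* There are countably many fixed points with $\lambda<1$, so we may fix $c$. Lemma 2 with exponent $\nu$ gives $U_{t-r}=o(r)$. Hence $\|U_t\|=O(r)$ and $\ell(U_t)=(1+o(1))rh(v)$.

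Choose $\alpha>\nu$, so that the injected state is settled. Apply Lemma 3(b, c) with $U'=0$. Since $A=O(t)=o(r^2)$, we obtain $\ell(Y_n)/r\to h(v)$ in probability, uniformly in $n$. With probability $1-o(1)$ the run stays in the tube, and then $T=\ell(Y_n)+O(n^{\beta-1}\|Y_n\|)$. As $\mathbb E\|Y_n\|^2=O(r^2)$, also $T/r\to h(v)$ in probability, uniformly in $n$. ∎

## D The Lloyd Rate of a Gaussian

*Proof of Theorem 4.* Translate so that $X\sim\mathcal N(0,\Sigma)$. Let $\hat X$ be the center nearest to $X$. At a fixed point, $\mathbb E\hat X=0$ and
$$\Gamma:=\mathbb E\hat X\hat X^\top=\mathbb E\hat XX^\top .$$
The cost is $\operatorname{tr}\Sigma-\operatorname{tr}\Gamma$, and $\Gamma$ has rank at most $k-1$.

For affine vector fields $\varphi,\psi$, define the positive semidefinite form
$$Q(\varphi,\psi)=\sum_{i<j}\int_{F_{ij}}\frac{\big(\varphi\cdot(c_j-c_i)\big)\big(\psi\cdot(c_j-c_i)\big)}{|c_j-c_i|}\,f\,d\sigma .$$
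Apply the divergence theorem to $(\varphi\cdot c_i)\,\psi f$ on each cell and sum. This gives
$$Q(\varphi,\psi)=\mathbb E\Big[(\varphi\cdot\hat X)\big(\psi\cdot\Sigma^{-1}X-\operatorname{div}\psi\big)-\big((D\varphi)\psi\big)\cdot\hat X\Big].\tag{5}$$

**Translations.** For constant fields, (5) reads $Q(\varphi,\psi)=\varphi^\top\Gamma\Sigma^{-1}\psi$. Since $Q$ is symmetric, $\Gamma$ and $\Sigma$ commute. Choose an orthonormal basis in which $\Gamma=\operatorname{diag}(g_1\ge\dots\ge g_d)$ and $\Sigma=\operatorname{diag}(s_1,\dots,s_d)$. Let $s_{\max}=\max_as_a$.

The direction $u_i=e_1$ has $u^\top Mu=1$ and $u^\top Bu=Q(e_1,e_1)=g_1/s_1$. Therefore
$$g_1\le\lambda s_{\max}.\tag{6}$$

**Rotations.** Let $a\ne b$ with $g_a+g_b>0$, and put $J=e_be_a^\top-e_ae_b^\top$. The direction $u_i=Jc_i$ has $u^\top Mu=g_a+g_b$. Since $J$ is antisymmetric, it also has $u^\top Bu=Q(Jx,Jx)$.

The field $\Sigma Jx$ has zero divergence and is orthogonal to $\Sigma^{-1}x$. So (5) gives
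$$Q(Jx,\Sigma Jx)=s_bg_a+s_ag_b,\qquad Q(\Sigma Jx,\Sigma Jx)=s_as_b(g_a+g_b).$$
Cauchy–Schwarz for $Q$, followed by the AM–GM inequality, yields
$$\lambda\ge\frac{(s_bg_a+s_ag_b)^2}{s_as_b(g_a+g_b)^2}\ge\frac{4g_ag_b}{(g_a+g_b)^2}.\tag{7}$$

**Comparison clusterings.** Partition space along the top principal axis, at standardized thresholds $\{0\}$, $\{\pm0.6\}$ or $\{0,\pm1\}$, and use the means of the parts as centers. These $2$-, $3$- and $4$-clusterings lower the cost from $\operatorname{tr}\Sigma$ by at least $s_{\max}$ times, respectively,
$$\frac2\pi,\qquad\frac{2\phi(0.6)^2}{1-\Phi(0.6)}>0.809,\qquad\frac{2(\phi(0)-\phi(1))^2}{\Phi(1)-1/2}+\frac{2\phi(1)^2}{1-\Phi(1)}>0.88.\tag{8}$$

For (a), suppose $\lambda\le1/2$. Then (7) forces $g_{a+1}\le(3-2\sqrt2)g_a$ for all $a$. By (6),
$$\operatorname{tr}\Gamma\le\frac{g_1}{2\sqrt2-2}\le\frac{1+\sqrt2}4\,s_{\max}<\frac2\pi\,s_{\max}.$$
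By (8), the fixed point costs more than the best $2$-clustering.

For (b), a global optimum is a fixed point. If $k=2$, then $g_1=\operatorname{tr}\Gamma\ge(2/\pi)s_{\max}$, and (6) gives the claim.

If $k\ge3$, suppose $\lambda\le16/25$. Then (7) forces $g_{a+1}\le g_a/4$.

- For $k=3$, the rank bound gives $\operatorname{tr}\Gamma\le\frac54g_1\le0.8\,s_{\max}$.
- For $k\ge4$, we get $\operatorname{tr}\Gamma\le\frac43g_1<0.854\,s_{\max}$.

Both contradict (8), so $\lambda>16/25>2/\pi$. The equality case is $\mu=0$ in Appendix E. ∎

## E The Two-Component Mixture

*Proof of Corollary 5.* Let $z_n$ be the midpoint of the two centers. Define the continuous increasing functions
$$g_-(z)=\mathbb E[X\mid X<z]\le0,\qquad g_+(z)=\mathbb E[X\mid X>z]\ge0 .$$

**The fixed point is unique.** We show that $g_-(z)+g_+(z)<2z$ for $z>0$. Since $X$ is symmetric, this is equivalent to
$$(g_+(z)-z)\,\mathbb P(|X|<z)<z .$$
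Put $w=(\mu-z)_+$. The mean overshoot of a normal variable decreases with the threshold. So
$$g_+(z)-z\le w+\phi(w)/\Phi(w)\le w+2\phi(w).$$
Also $\mathbb P(|X|<z)\le2z\phi(w)$. The product is at most
$$z\big(2w\phi(w)+4\phi(w)^2\big)\le z\big(\tfrac14+4(1+w^2)\phi(w)^2\big)\le z\big(\tfrac14+\tfrac2\pi\big)<z .$$

**The run converges.** The variances of $X$ given $X>z$, and given $X<z$, are bounded uniformly in $z$. By the martingale strong law, $\theta_2(n)$ is the average of $g_+(z_{s-1})$ over the steps $s$ assigned to it, plus an error. The error is almost surely bounded, and tends to zero if $N_2\to\infty$. The same holds for $\theta_1$ and $g_-$.

In particular, $\theta_1$ is bounded above. Since $g_+(z)\le z_++\mu+1$,
$$\theta_2(n)\le C+\tfrac12\max_{s<n}\theta_2(s)_+$$
for a random finite $C$. So $\theta_2$ is bounded above, and by symmetry $\theta_1$ is bounded below. Thus $z_n$ is bounded and both counts diverge.

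Now $\bar z=\limsup z_n$ satisfies $2\bar z\le g_-(\bar z)+g_+(\bar z)$, which forces $\bar z\le0$. By symmetry $z_n\to0$, and the centers converge to $(-\mathbb E|X|,\mathbb E|X|)$.

**The threshold.** At this fixed point,
$$u^\top Bu=\tfrac12f(0)\,\mathbb E|X|\,(u_1+u_2)^2,\qquad u^\top Mu=\tfrac12(u_1^2+u_2^2).$$
The ratio is maximized at $u=(1,1)$. This gives $\lambda=2f(0)\mathbb E|X|$, which is the stated formula, and shows that almost every pair is visible.

Finally, $\lambda'(\mu)=2\phi(\mu)G(\mu)$, where $G(\mu)=(1-\mu^2)(2\Phi(\mu)-1)-2\mu\phi(\mu)$. We have $G(0)=0$ and $G'(\mu)=-2\mu(2\Phi(\mu)-1)<0$ for $\mu>0$. So $\lambda$ decreases strictly from $2/\pi$ to $0$. Theorem 2 applies when $\mu\ge\mu_*$, and Theorem 1 applies when $\mu<\mu_*$. ∎
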